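# On the Limits of Inapproximability for Wachter's Counterfactual Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Artelt, Olsen and Tierney showed that, unless P = NP, Wachter's counterfactual objective cannot be approximated within any factor $2^{p(n)}$, with $p$ a polynomial, for ReLU networks, additive trees and kNN models of size $n$. We study how the achievable factor depends on the *scale* $\kappa\ge1$ of an instance, which compares the squared sensitivity of the model with the weight of the cost term.

For ReLU networks of any depth, given with a quadratic sensitivity bound, we obtain in polynomial time the factor $1+O(\kappa/\log n)$ for polyhedral domains with squared Euclidean cost. For binary or $[0,1]$-valued features with $\ell_1$ cost we obtain $1+O(\kappa/\log n+\sqrt{\kappa/\log n})$. When every valid sensitivity bound is allowed as input, these error terms can be improved by a computable unbounded factor if and only if FPT = W[P]. For one hidden layer and the bound read off the weights, they are optimal up to an arbitrarily small power of $\log n$ under the Satisfiability Hypothesis.

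On binary features with Hamming cost, we obtain $1+O(\kappa\log D/\log n)$ for additive trees of depth $D\ge3$. This is nearly optimal in the same sense and under the same hypothesis. For kNN models, already with $k=2$, the error term $\kappa$ cannot be improved by a computable unbounded factor unless FPT = W[2].

## 1 Introduction

Counterfactual explanations tell a person which changes to their data would move the output of a machine learning model toward a desired value. They are often computed by minimizing the objective of Wachter et al. (2017), which adds the squared prediction error to $\lambda$ times the cost of the change. Anyone who deploys or regulates such explanations needs to know what quality an efficient method can guarantee.

Artelt et al. (2025) give a strongly negative answer. For three standard model classes, even an exponential approximation factor is NP-hard to achieve. However, their reductions fix $\lambda=1$ and use exponentially large weights or labels. They leave open what happens for a network with moderate weights or a forest that predicts probabilities. Continuous features are posed there as an open problem, and the authors ask which parameters cause the difficulty.

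We therefore ask how far their results can be strengthened once the scale of the model is taken into account. Our contributions are the following.

1. We give deterministic approximation algorithms for networks and additive trees whose guarantees depend on the scale and the time invested. They limit every possible strengthening of the known hardness results.
2. We prove conditional lower bounds that match or nearly match these algorithms, from constant to exponential scale. For networks they cover continuous features. For methods that only query values and gradients, we also prove an unconditional bound.
3. We separate, under standard assumptions, settings that the known results treat alike. At constant scale, shallow trees are easier to explain than kNN models. For networks with squared Euclidean cost, continuous features allow a quadratically smaller error than binary ones.

Section 2 fixes the definitions, and Section 3 reviews earlier work. Section 4 states the new results, and Section 5 discusses their consequences. All proofs are in Appendix A.

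## 2 Background & Foundations

### 2.1 Counterfactual Explanations

**Definition 1 (WACHTER-CFE).** We are given a regressor $h$ on a domain $X\subseteq\mathbb R^d$, a point $x\in X$, a target $y$ and a weight $\lambda>0$. The task is to minimize

$$f(\delta)=\big(h(x+\delta)-y\big)^2+\lambda\,\theta(\delta)\qquad\text{subject to }x+\delta\in X,$$

where $\theta$ is the cost of the change. An algorithm achieves *factor* $\rho$ if it returns a feasible $\delta$ with $f(\delta)\le\rho f^*$, where $f^*$ is the minimum.

All data are rational. The *size* $n$ is the number of features plus the number of neurons, tree nodes or training points. We write $L\ge n$ for the bit length of the input and $[s]_+$ for $\max(s,0)$. Logarithms are binary.

### 2.2 Computational Complexity

Besides P ≠ NP, we use three assumptions.

- **FPT ≠ W[2].** The existence of a hitting set of size at most $s$ cannot be decided in time $g(s)\,\mathrm{poly}(L)$ for any computable $g$.
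- **FPT ≠ W[P].** The same holds for deciding whether a Boolean circuit accepts an input with exactly $s$ ones. This follows from the previous assumption. W[P] contains every parameterized problem decidable in time $g(s)\,\mathrm{poly}(L)$ with $g(s)\log L$ nondeterministic bits (Flum & Grohe, 2006).
- **The Satisfiability Hypothesis (SH).** For no $\xi>0$ can 3-SAT with $s$ clauses be decided in time $O(2^{s^{1-\xi}})$. See Stearns & Hunt (1990) and MIT Hardness Group et al. (2026).

None of our results assumes the Exponential Time Hypothesis.

### 2.3 Specific Models and Their Scale

We consider four settings.

- **NET-1.** The model is a ReLU network, each feature ranges over $\{0,1\}$ or $[0,1]$, and $\theta(\delta)=\|\delta\|_1$.
- **NET-2.** The model is a ReLU network, $X$ is a polyhedron given by linear inequalities (possibly $\mathbb R^d$), and $\theta(\delta)=\|\delta\|_2^2$.
- **TREE.** The model is a sum of decision trees of depth at most $D$, $X=\{0,1\}^d$, and $\theta$ is the Hamming cost, that is, the number of flipped features.
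- **KNN.** The model averages the labels of the $k$ nearest training points in Euclidean distance, with a fixed efficient tie-breaking rule. The domain and cost are as in TREE.

On binary features, the three cost functions coincide.

A network comes with a *sensitivity matrix*. This is a positive semidefinite matrix $Q$ that is promised to satisfy

$$|h(z)-h(z')|\le\|z-z'\|_Q\quad\text{for all }z,z'\in X,\qquad\text{where }\|u\|_Q^2=u^\top Qu .$$

Such a matrix can always be read off the weight matrices $W_1,W_2,\dots$. One takes $W_1^\top W_1$ times any upper bound on $\prod_{j\ge2}\|W_j\|_{\rm op}^2$. For a network $h(z)=a^\top[Wz+b]_++b_0$ with one hidden layer, we call $Q=\|a\|_2^2\,W^\top W$ the *standard matrix*. Its trace is $\|a\|_2^2\|W\|_F^2$.

For a tree $T$, let $R_T$ be the difference between its largest and smallest leaf value, and put $R=\sum_TR_T$. An average of any number of trees with values in $[0,1]$ thus has $R\le1$. For a kNN model, $R$ is the difference between the largest and smallest label.

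**Definition 2 (Scale).** The scale of an instance is $\kappa=\max\{1,\operatorname{tr}Q/\lambda\}$ for networks, and $\kappa=\max\{1,R^2/\lambda\}$ for trees and kNN models.

## 3 Overview of Computational Complexity Results

Computing an optimal counterfactual is NP-hard for ReLU networks (Barceló et al., 2020), additive trees (Cui et al., 2015) and kNN classifiers on binary features (Barceló et al., 2025). Ordyniak et al. (2024) study exact explanations from the viewpoint of parameterized complexity. Froese et al. (2025) do so for network verification.

Regarding approximation, Weng et al. (2018) prove a logarithmic lower bound for the smallest $\ell_1$ change that alters the decision of a network. Bournez et al. (2026) use gap versions of 3-SAT for the verification of narrow networks. The closest work is Artelt et al. (2025), who exclude the factor $2^{p(n)}$ for WACHTER-CFE on binary features. Their kNN reduction sets $k$ to the number of clauses. We know of no earlier bounds on the approximability of WACHTER-CFE in terms of the scale.

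Several of our tools come from other areas.

- Shi & Wu (2011) enumerate a net in a leading eigenspace to optimize over separable quantum states, in time exponential in a Frobenius norm. Our Lemma 1 is a net of this kind and a constructive form of Sudakov's bound for ellipsoids.
- Convexity is known to improve $1/\varepsilon^2$ to $1/\varepsilon$ in learning with squared loss (Lee et al., 1998). Repeated localization with nets appears in statistical estimation (Neykov, 2023).
- Our hard networks use error-correcting codes and shifted thresholds. Both devices are familiar from hardness proofs for equilibria (Daskalakis et al., 2009; Rubinstein, 2016).

Table 1 summarizes our results. Throughout, we put

$$\Phi(\varepsilon)=\varepsilon+\sqrt\varepsilon\ \text{ in NET-1},\qquad\Phi(\varepsilon)=\varepsilon\ \text{ in the other three settings}.$$

| Model | Achievable $B$ | Not achievable $B$ | Assumption |
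|---|---|---|---|
| Networks, any sensitivity matrix | $C\log n$ | $\omega(n)\log n$ | FPT ≠ W[P] (also necessary) |
| One hidden layer, standard matrix | $C\log n$ | $(\log n)^{1+\xi}$ | SH |
| Trees of depth $3\le D\le n$ | $C\log n/\log D$ | $(\log n)^{1+\xi}/\log D$ | SH |
| kNN (lower bound for $k=2$) | $C$ | $\omega(n)$ | FPT ≠ W[2] |

*Table 1: Values of $B$ for which the factor $1+\Phi(\kappa/B)$ is achievable in polynomial time. Here $C,\xi>0$ are arbitrary constants, and $\omega$ is any computable, nondecreasing, unbounded function. In every row, $B=n^\xi$ is excluded by P ≠ NP alone.*

## 4 New Approximability and Inapproximability Results

In the following statements, $\xi\in(0,1)$ is any constant and $\omega$ denotes a computable, nondecreasing, unbounded function with positive integer values. The scale bound $K(n)\ge1$ is any rational-valued function computable in time $\mathrm{poly}(n)$. It may be constant, polynomial or exponential.

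The baseline is to change nothing, which achieves the factor $1+\kappa$ (Observation 1). We begin with networks and show what additional time buys.

**Theorem 1.** *For every integer $m\ge1$ and networks of any depth, WACHTER-CFE can be approximated deterministically in time $2^{O(m)}\mathrm{poly}(L)$*

*(a) within $1+\kappa/m+\sqrt{\kappa/m}$ in NET-1;*

*(b) within $1+\kappa/m$ in NET-2.*

The choice $m=\lceil C\log n\rceil$ gives polynomial time. The next theorem shows how little room remains, including for the square-root term.

**Theorem 2.** *Consider NET-1 with $X=\{0,1\}^d$ or $X=[0,1]^d$, or NET-2 with $X=[0,1]^d$ or $X=\mathbb R^d$. In each case, the following hold for instances with $\kappa\le K(n)$.*

*(a) The factor $1+\Phi\big(K(n)/(\omega(n)\log n)\big)$ is achievable in polynomial time for some $\omega$ if and only if FPT = W[P].*

*(b) For one hidden layer and the standard matrix, no polynomial-time algorithm achieves $1+\Phi(K(n)/n^\xi)$ unless P = NP. None achieves $1+\Phi(K(n)/(\log n)^{1+\xi})$ unless SH fails.*

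The algorithms of Theorem 1 use only $Q$ and evaluations of $h$. Among such methods, their exponent is optimal up to a constant factor without any assumption.

**Theorem 3.** *Fix one of the cases of Theorem 2, a rational $K\ge1$ and an integer $m\ge1$. Suppose a randomized algorithm knows $X,x,y,\lambda,Q$ and accesses the network only by querying values and gradients. If it achieves the factor $1+\Phi(K/m)$ with probability at least $1/2$ whenever $\kappa\le K$, then it makes at least $2^m$ queries in the worst case.*

For additive trees, the number of trees does not enter the exponent, and the depth enters only through its logarithm.

**Theorem 4.** *The following hold in TREE.*

*(a) For every integer $m\ge1$, the factor $1+\kappa/m$ is achievable deterministically in time $(11D)^m\,\mathrm{poly}(L,m)$.*

*(b) Let $3\le D(n)\le n$ be computable in time $\mathrm{poly}(n)$. For depth at most $D(n)$ and $\kappa\le K(n)$, no polynomial-time algorithm achieves $1+K(n)/n^\xi$ unless P = NP. None achieves $1+K(n)\log D(n)/(\log n)^{1+\xi}$ unless SH fails.*

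For kNN models, trying all small changes gives essentially the best polynomial-time guarantee.

**Theorem 5.** *The following hold in KNN.*

*(a) For every integer $m\ge1$, the factor $1+\kappa/m$ is achievable in time $d^m\,\mathrm{poly}(L)$.*

*(b) For $k=2$, binary training points with two label values, and $\kappa\le K(n)$, no polynomial-time algorithm achieves $1+K(n)/n^\xi$ unless P = NP. None achieves $1+K(n)/\omega(n)$ unless FPT = W[2].*

Taking $K(n)=n2^{p(n)}$ recovers the three theorems of Artelt et al. (2025) for the Hamming cost.

## 5 Discussion of Open Questions & Implications for the XAI Community

Exponential inapproximability requires exponential scale. At constant scale, all four settings have polynomial-time approximation schemes. Regularizing the weights of a network or limiting the leaf values of an ensemble therefore improves the guarantee that can be given for its explanations.

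The feature type matters when high accuracy is required. Let $\varepsilon\le1$ and take the squared Euclidean cost. By Theorems 1 and 3, the worst-case number of model evaluations needed for the factor $1+\varepsilon$ is $2^{\Theta(\kappa/\varepsilon)}$ on $[0,1]^d$ and $2^{\Theta(\kappa/\varepsilon^2)}$ on $\{0,1\}^d$.

One might hope to replace $\operatorname{tr}Q$ by $\Lambda^2$, where $\Lambda$ bounds the Euclidean Lipschitz constant. This parameter permits no comparable gain. Changing nothing achieves $1+\Lambda^2/\lambda$, by the proof of Observation 1. The networks of Lemma 3, multiplied by $\sigma$, have $\Lambda^2=\sigma^2/t$. By (4), it is thus NP-hard to beat $1+\gamma^2\Lambda^2/\lambda$ for an absolute constant $\gamma>0$.

For trees and for the standard matrix, our upper and lower bounds still differ by an arbitrarily small power of $\log n$. Closing this gap is open, as is finding comparable bounds for semi-factual explanations.

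## 6 Conclusion

We bounded the approximability of WACHTER-CFE from both sides in terms of the scale of the model. The resulting rates differ between networks, trees and kNN models, and between binary and continuous features.

Our guarantees concern the penalized objective and do not promise that the target prediction is reached exactly. The constants in the exponents are also large, so the algorithms mark the limits of hardness and are not proposed as practical methods.

## References

- K. Abrahamson, R. Downey, M. Fellows. Fixed-parameter tractability and completeness IV. *Ann. Pure Appl. Logic*, 1995.
- A. Artelt, M. Olsen, K. Tierney. On the hardness of computing counterfactual and semi-factual explanations in XAI. *TMLR*, 2025. arXiv:2601.09455.
- P. Barceló, M. Monet, J. Pérez, B. Subercaseaux. Model interpretability through the lens of computational complexity. *NeurIPS*, 2020.
- P. Barceló, A. Kozachinskiy, M. Romero Orth, B. Subercaseaux, J. Verschae. Explaining k-nearest neighbors: abductive and counterfactual explanations. arXiv:2501.06078, 2025.
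- O. Bournez, J. Cohen, L. Cohen, A. Wurm. Fractal gadgets for neural networks: the complexity of the narrow regime. arXiv:2610.06092, 2026.
- Z. Cui, W. Chen, Y. He, Y. Chen. Optimal action extraction for random forests and boosted trees. *KDD*, 2015.
- C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.
- I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- J. Flum, M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.
- V. Froese, M. Grillo, C. Hertrich, M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849, 2025.
- J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inf. Theory*, 1972.
- M. Kozlov, S. Tarasov, L. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Math. Dokl.*, 1979.
- W. S. Lee, P. Bartlett, R. Williamson. The importance of convexity in learning with squared loss. *IEEE Trans. Inf. Theory*, 1998.
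- MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory*, 2023.
- S. Ordyniak, G. Paesani, M. Rychlicki, S. Szeider. Explaining decisions in ML models: a parameterized complexity analysis. *KR*, 2024.
- P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *JCSS*, 1988.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.
- Y. Shi, X. Wu. Epsilon-net method for optimizations over separable states. arXiv:1112.0808, 2011.
- R. Stearns, H. Hunt III. Power indices and easier hard problems. *Math. Systems Theory*, 1990.
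- S. Wachter, B. Mittelstadt, C. Russell. Counterfactual explanations without opening the black box. *Harv. J. Law Technol.*, 2017.
- T.-W. Weng et al. Towards fast computation of certified robustness for ReLU networks. *ICML*, 2018.

## A Appendix

### A.1 Preliminaries

For the algorithms, we divide $f$, $Q$ and $R^2$ by $\lambda$. Then $f=F^2+\theta$ with $F(\delta)=|h(x+\delta)-y|/\sqrt\lambda$, and $\operatorname{tr}Q\le\kappa$ or $R^2\le\kappa$. Fix an optimal solution $\delta^*$ and put $\ell=F(\delta^*)$. We often use

$$(a+b)^2\le(1+\tau)a^2+(1+1/\tau)b^2\qquad(\tau>0).\tag{1}$$

With $\tau=\varepsilon$ this gives

$$\Delta^2\le\varepsilon s\quad\Longrightarrow\quad(\ell+\Delta)^2\le(1+\varepsilon)(\ell^2+s).\tag{2}$$

**Observation 1.** *In all four settings, $f(0)\le(1+\kappa)f^*$.*

*Proof.* Let $\Delta=|F(0)-\ell|$. For networks, $\Delta^2\le\kappa\|\delta^*\|_2^2\le\kappa\,\theta(\delta^*)$. For the other models, either $\delta^*=0$ or $\Delta^2\le\kappa\le\kappa\,\theta(\delta^*)$. Apply (2). ∎

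**Lemma 1.** *For every integer $m\ge1$ there is a set $\mathcal N_m\subset\mathbb Q^d$ such that every $z$ with $\|z\|_2\le1$ has some $v\in\mathcal N_m$ with $\|z-v\|_Q^2\le\kappa/m$. Its points are indexed by strings of $O(m)$ bits and are computable from their index in time $\mathrm{poly}(L,m)$.*

*Proof.* Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $Q$, with orthonormal eigenvectors $u_j$. Put $p=8m$. For $j\le\min(p,d)$, let $n_j=\lfloor\sqrt{p\mu_j/\kappa}\rfloor+1$. The triangle inequality gives $(\sum_jn_j^2)^{1/2}\le2\sqrt p$. Consider the points

$$v=\sum_{j\le\min(p,d)}\frac{k_j}{n_j\sqrt p}\,u_j,\qquad k_j\in\mathbb Z,\quad\sum_j|k_j|\le2p .$$

Writing the $k_j$ in unary with signs takes $O(p)$ bits.

Given $z=\sum_jz_ju_j$, obtain $k_j$ by rounding $n_j\sqrt p\,z_j$ toward zero. By Cauchy–Schwarz, $\sum_j|k_j|\le2p$. Each index $j\le p$ contributes at most $\mu_j/(n_j^2p)\le\kappa/p^2$ to $\|z-v\|_Q^2$. The other indices have $\mu_j\le\kappa/p$, so together they contribute at most $\kappa/p$. Hence $\|z-v\|_Q\le\sqrt{2\kappa/p}=\frac12\sqrt{\kappa/m}$.

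Finally, replace each $v$ by a rational point within Euclidean distance $1/(2\sqrt m)$. This adds at most $\frac12\sqrt{\kappa/m}$ to the error. The eigenvalues and eigenvectors are computable in polynomial time by standard exact methods: factor the characteristic polynomial, and do linear algebra over each field $\mathbb Q(\mu_j)$ separately. ∎

### A.2 Proof of Theorem 1

Both algorithms generate feasible candidates and return the best one. To *guess* means to try all possibilities. Convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1979).

Put $\varepsilon=\kappa/m$. If $f(0)=0$, return $0$. Otherwise, Observation 1 lets us guess, among $O(\log(1+\kappa))$ powers of two, a number $r$ with

$$f^*\le r^2\le4f^*.$$

In both settings, $\|\delta^*\|_2^2\le\theta(\delta^*)\le r^2$.

*Proof of (a).* Let $\tau$ be a power of two in $[3\sqrt\varepsilon,6\sqrt\varepsilon]$, and put $\beta=2+2/\tau$. Call a binary feature $i$ *heavy* if $Q_{ii}>\varepsilon$. There are fewer than $m$ heavy features.

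Guess $\delta^*$ on the heavy features. Also guess $v\in r\mathcal N_m$ with $\|v-\delta^*\|_Q^2\le\varepsilon r^2\le4\varepsilon f^*$. Define

$$G(\delta)=\|\delta\|_1+\beta\|\delta-v\|_Q^2,\qquad G^+(\delta)=G(\delta)+\beta\varepsilon\|\delta\|_1 .$$

Let $p$ minimize $G^+$ subject to $x+p\in[0,1]^d$ and to the guessed heavy coordinates. This is a convex quadratic program.

For each remaining binary feature, independently set $\delta_i=1-2x_i$ with probability $|p_i|$, and $\delta_i=0$ otherwise. Keep the other coordinates of $p$. Then $\delta$ is feasible, $\mathbb E\delta=p$ and $\mathbb E\|\delta\|_1=\|p\|_1$. Moreover,

$$\mathbb E\|\delta-v\|_Q^2=\|p-v\|_Q^2+\sum_iQ_{ii}\operatorname{Var}\delta_i\le\|p-v\|_Q^2+\varepsilon\|p\|_1 .$$

The method of conditional expectations (Raghavan, 1988) therefore finds a feasible $\delta$ with

$$G(\delta)\le G^+(p)\le G^+(\delta^*)\le\|\delta^*\|_1+5\beta\varepsilon f^*.$$

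Since $F(\delta)\le\ell+\|\delta-v\|_Q+\|v-\delta^*\|_Q$, two applications of (1) give

$$F(\delta)^2\le(1+\tau)\ell^2+\beta\|\delta-v\|_Q^2+4\beta\varepsilon f^*.$$

Adding $\|\delta\|_1$, we obtain

$$f(\delta)\le(1+\tau+9\beta\varepsilon)f^*=(1+\tau+18\varepsilon/\tau+18\varepsilon)f^*\le(1+9\sqrt\varepsilon+18\varepsilon)f^*.$$

Running the algorithm with $81m$ in place of $m$ proves (a). ∎

*Proof of (b).* On a convex domain, a good guess also reveals the approximate position of $\delta^*$. We use this to search in successively smaller balls.

For $\tau>0$ and $v\in\mathbb R^d$, put $\beta=1+1/\tau$. Let $z=z(\tau,v)$ minimize $G(\delta)=\|\delta\|_2^2+\beta\|\delta-v\|_Q^2$ over the feasible set. Expanding $G$ around $z$ and using $\nabla G(z)^\top(\delta^*-z)\ge0$ gives

$$G(\delta^*)\ge\|z\|_2^2+\|z-\delta^*\|_2^2+\beta\|z-\delta^*\|_Q^2 .$$

By (1), $f(z)\le(1+\tau)\ell^2+\beta\|z-\delta^*\|_Q^2+\|z\|_2^2$. Combining the two inequalities yields

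$$\big(f(z)-f^*\big)+\|z-\delta^*\|_2^2\le\tau r^2+\beta\|v-\delta^*\|_Q^2.\tag{3}$$

Both terms on the left are nonnegative.

Let $J$ be the least positive integer with $4^{J-1}\varepsilon\ge1$. For $j=1,\dots,J$, put

$$\tau_j=4^{J-j}\varepsilon/8,\qquad\rho_j=2^{3-j}r,\qquad m_j=\lceil144\kappa/\tau_j\rceil .$$

We have $\tau_1\ge1/8$, so $1+1/\tau_j\le9\cdot4^{j-1}$ and $(1+1/\tau_j)\rho_j^2\le144r^2$. If $J>1$, we also have $\tau_1<1/2$.

Stage $j$ starts from a center $\bar z_j$ with $\|\bar z_j-\delta^*\|_2\le\rho_j$, where $\bar z_1=0$. By Lemma 1, we can guess $v\in\bar z_j+\rho_j\mathcal N_{m_j}$ with

$$(1+1/\tau_j)\|v-\delta^*\|_Q^2\le144r^2\kappa/m_j\le\tau_jr^2.$$

For $z=z(\tau_j,v)$, the right side of (3) is then at most $2\tau_jr^2$.

- If $j<J$, this gives $\|z-\delta^*\|_2\le2^{1-j}r=\rho_{j+1}/2$. Rounding the coordinates of $z$ to multiples of $\rho_{j+1}/(2d)$ gives a valid center $\bar z_{j+1}$.
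- If $j=J$, it gives $f(z)\le f^*+\varepsilon r^2/4\le(1+\varepsilon)f^*$, and $z$ is the candidate.

Valid centers have norm at most $5r$. We discard larger centers, so all numbers keep polynomial length. Since $\varepsilon\ge1/m$, we have $J\le2+\log m$. Thus $\sum_jm_j\le J+1536m=O(m)$, and there are $2^{O(m)}$ sequences of guesses for each $r$. ∎

### A.3 Proofs of Theorems 4(a) and 5(a)

Identify a change with its set of flipped features. Let $S$ be the optimal set and put $\varepsilon=\kappa/m$. Call $A\subseteq S$ *good* if $(F(A)-\ell)^2\le\varepsilon|S\setminus A|$. By (2), a good set satisfies

$$f(A)\le(1+\varepsilon)(\ell^2+|S\setminus A|)+|A|\le(1+\varepsilon)f^*.$$

If $|S|\ge m$, the empty set is good because $R^2\le\varepsilon m$. Trying all sets with fewer than $m$ features therefore proves Theorem 5(a).

*Proof of Theorem 4(a).* We branch only on features that the trees test often. Assume $R>0$, since otherwise $h$ is constant. Give each tree $T$ a weight $w_T$ proportional to $R_T$, with $\sum_Tw_T=1$.

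Initially $A=\emptyset$, and every feature is undecided and has credit $0$. Perform $4m$ rounds of the following two steps.

1. In each tree $T$, follow the path of the input obtained from $x$ by flipping $A$. Every undecided feature tested on this path gains credit $w_T$, once per tree.
2. Decide each undecided feature with credit at least $1$, in index order. To do so, branch on whether to add it to $A$, subject to $|A|\le m$.

Every set $A$ that occurs is a candidate. A round distributes at most $D$ credit, so a branch makes at most $4mD$ decisions. A branch is determined by the positions of its additions. The number of branches is therefore at most $\sum_{i\le m}\binom{4mD}{i}\le(4eD)^m\le(11D)^m$.

It remains to find a good candidate when $|S|<m$. Follow the branch that adds a decided feature exactly when it lies in $S$. On this branch, the undecided members of $S$ are exactly $S\setminus A$. Between rounds, define

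$$P=\sum_{i\in S\setminus A}(2-\mathrm{credit}_i).$$

Each term lies in $(1,2]$. Initially $P<2m$.

Suppose that $A$ is not good at the start of a round, and let $s=|S\setminus A|\ge1$. Let $w$ be the total weight of the trees whose current path tests a member of $S\setminus A$. Every other tree has the same value on $A$ and on $S$. Hence $\varepsilon s<(F(A)-\ell)^2\le\kappa w^2$, which gives

$$w>\sqrt{s/m}\ge\sqrt{P/(2m)}.$$

In this round, the members of $S\setminus A$ gain at least $w$ credit in total, and each gains at most $1$. Each term of $P$ either falls by its gain or disappears, in which case it falls by more than $1$. The new value thus satisfies $0\le P'\le P-w$, and

$$\sqrt P-\sqrt{P'}\ge\frac{P-P'}{2\sqrt P}\ge\frac1{2\sqrt{2m}} .$$

If this happened in all $4m$ rounds, $\sqrt P$ would fall by at least $\sqrt{2m}$, which is impossible. Some candidate is therefore good. ∎

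### A.4 From Gap Models to Hard Instances

For one hidden layer, define the *path norm* as $\pi=\sum_j|a_j|\|w_j\|_2$, where the $w_j$ are the rows of $W$.

**Observation 2.** *The standard matrix has trace at least $\pi^2$. The neurons can be rescaled, without changing $h$, so that its trace is at most $4\pi^2$.*

*Proof.* The first claim is Cauchy–Schwarz. For the second, absorb neurons with $a_j=0$ or $w_j=0$ into the output bias. Rescale each other neuron by a power of two so that $|a_j|/\|w_j\|_2\in[\frac12,2]$. Then $\|a\|_2^2\le2\pi$ and $\|W\|_F^2\le2\pi$. ∎

Fix a rational constant $\gamma\in(0,1]$ and an integer $t\ge1$. Let $H$ be a network on $t$ features with a sensitivity matrix $Q_H$ of trace at most $1$, or a tree or kNN model with $R\le1$. We call $H$

- a *yes-model of order $t$* if $H(z)=0$ for some binary $z$ with at most $t$ ones;
- a *no-model of order $t$* if $H\le-\gamma$ everywhere, which for networks means on all of $\mathbb R^t$.

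**Lemma 2.** *Let $c=\gamma^2/128$, and consider TREE, KNN or a case of Theorem 2. From $H$, $t$ and a rational $K\ge1$, one can compute in polynomial time an instance with $\kappa\le K$ and positive rationals $\phi,\phi'$ with*

$$\phi'/\phi\ge1+c\,\Phi(K/t),$$

*such that $f^*\le\phi$ for a yes-model and $f^*\ge\phi'$ for a no-model. The size of the instance is polynomial in that of $H$, independently of $K$. Tree and kNN models are only multiplied by a constant. One hidden layer with the standard matrix is preserved.*

*Proof.* Set $x=0$ and $\lambda=1$. Let $\sigma$ be a power of two with $K/64\le\sigma^2\le K/16$.

First take $h=\sigma H$, with matrix $\sigma^2Q_H$ for networks. Put $g=\sigma\gamma$ and $y=t/g$. A yes-model gives $f^*\le\phi:=y^2+t$. A no-model gives $f^*\ge\phi':=(y+g)^2$. Direct calculation shows

$$\phi'/\phi=1+\gamma^2\sigma^2/t\ge1+\gamma^2K/(64t).\tag{4}$$

This proves the lemma except in NET-1 with $K<t$.

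In that case, we add a neuron that cancels the cost term to first order. Add $t$ new features, and let $\beta$ be a power of two with $1/(128t)\le\beta^2\le1/(32t)$. Put

$$h(z)=\sigma H(z_1,\dots,z_t)+\beta\Big[\sum_{i\le2t}z_i\Big]_+,\qquad y=\beta t+\frac1{2\beta},\qquad\phi=\frac1{4\beta^2}+t\le33t .$$

For $z\in[0,1]^{2t}$, the inequality $(a+b)^2\ge a^2+2ab$ gives

$$f(z)=\Big(\frac1{2\beta}+\beta(t-\|z\|_1)-\sigma H\Big)^2+\|z\|_1\ge\phi-\frac\sigma\beta H .$$

For a yes-model, use the new features to reach exactly $t$ ones. This point has $f=\phi$. For a no-model, $f^*\ge\phi':=\phi+\sigma\gamma/\beta$. Since $K<t$,

$$\frac{\phi'}\phi-1\ge\frac{\gamma\,(\sqrt K/8)\sqrt{32t}}{33t}\ge\frac\gamma{47}\sqrt{K/t}\ge c\,\Phi(K/t).$$

The matrix $2\sigma^2Q_H+2\beta^2\mathbf 1\mathbf 1^\top$, with $Q_H$ padded by zeros, is a sensitivity matrix for $h$ of trace at most $K$. If $H$ has one hidden layer and $Q_H$ is standard, then $h$ has path norm at most $\sigma+\beta\sqrt{2t}\le\sqrt K/2$. Observation 2 then gives a standard matrix of trace at most $K$. ∎

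### A.5 Four Gap Models

The first construction uses good codes (Justesen, 1972). There are constants $A_0\ge1$ and $\gamma\in(0,1]$ and polynomial-time maps $\mathrm{Enc}:\{0,1\}^N\to\{0,1\}^t$ and $\mathrm{Dec}:\{0,1\}^t\to\{0,1\}^N$, with $t\le A_0N$, such that $\mathrm{Dec}(b)=u$ whenever $b$ differs from $\mathrm{Enc}(u)$ in at most $3\gamma t$ positions.

**Lemma 3.** *From a Boolean circuit $\mathcal C$ with $N$ inputs, one can build in polynomial time a ReLU network of order $t\le A_0N$. It is a yes-model if $\mathcal C$ is satisfiable and a no-model otherwise.*

*Proof.* Define

$$\Psi(z)=\max\Big(\{0\}\cup\{\gamma t-\|z-\mathrm{Enc}(u)\|_1:\mathcal C(u)=1\}\Big),\qquad H=\Psi/t-\gamma .$$

The function $\Psi$ is 1-Lipschitz in $\ell_1$, so $Q_H=I/t$ is a sensitivity matrix of trace $1$. If $\mathcal C(u)=1$, then $H(\mathrm{Enc}(u))=0$. If $\mathcal C$ is unsatisfiable, then $H\equiv-\gamma$. It remains to compute $\Psi$ exactly with a small network.

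Take Boolean circuits for $w(b)=\mathrm{Enc}(\mathrm{Dec}(b))$ and $\chi(b)=\mathcal C(\mathrm{Dec}(b))$. Extend them to $b\in[0,1]^t$ by replacing AND, OR and NOT with $\min$, $\max$ and $s\mapsto1-s$. Every output is then 1-Lipschitz in $\ell_\infty$. Put

$$G(z,b)=\gamma t\,\chi(b)-\|z-w(b)\|_1-2t\sum_i\min(b_i,1-b_i).$$

Let $\hat b$ be a nearest binary vector to $b$. Passing from $\hat b$ to $b$ raises the sum of the first two terms by at most $2t\|b-\hat b\|_\infty$, and the last term subtracts at least this much. Hence $G(z,b)\le G(z,\hat b)$. Also $G(z,\hat b)\le\Psi(z)$, because either $\chi(\hat b)=0$ or $w(\hat b)$ encodes an accepted input.

Split $[\frac13,\frac23]$ into $t+1$ equal intervals with left endpoints $\alpha_0,\dots,\alpha_t$. Define the soft thresholds

$$b^j_i(z)=\min\{1,[3(t+1)(z_i-\alpha_j)]_+\}.$$

For every $z$, some interval has no coordinate of $z$ in its interior. For that $j$, the vector $b^j(z)$ is binary.

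Suppose that $\Psi(z)>0$, with the maximum attained at $u$. Every position where this $b^j(z)$ differs from $\mathrm{Enc}(u)$ contributes at least $\frac13$ to $\|z-\mathrm{Enc}(u)\|_1<\gamma t$. Thus $b^j(z)$ decodes to $u$, and $G(z,b^j(z))=\Psi(z)$. Consequently,

$$\Psi(z)=\max\Big\{0,\ \max_{0\le j\le t}G(z,b^j(z))\Big\}\qquad\text{for all }z\in\mathbb R^t.$$

The right side consists of polynomially many affine maps, minima, maxima and absolute values. It is therefore a ReLU network of polynomial size. ∎

The next two constructions adapt the clause gadgets of Artelt et al. (2025) and use the quasilinear PCP theorem (Dinur, 2007). That theorem gives a constant $\gamma_0>0$ and a polynomial-time map from 3-CNF formulas with $s$ clauses to 3-CNF formulas with $N\le s(\log s)^{O(1)}$ variables. Satisfiable formulas stay satisfiable. For an unsatisfiable input, every assignment violates at least a $\gamma_0$ fraction of the new clauses. We call the output a *gap formula*, write $M$ for its number of clauses, and assume $N\ge s$ by adding unused variables.

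**Lemma 4.** *From a gap formula, one can build in polynomial time a network of order $N$ with one hidden layer and the standard matrix. It is a yes-model if the formula is satisfiable and a no-model otherwise, with $\gamma=\gamma_0/42$.*

*Proof.* The distance from a real number $s$ to $\{0,1\}$ is

$$\eta(s)=[-s]_++[s]_+-2[s-\tfrac12]_++2[s-1]_+ .$$

Read a literal $l$ on variable $i(l)$ as $z_{i(l)}$ or $1-z_{i(l)}$. For a clause $C$, put

$$\psi_C(z)=\Big[1-\sum_{l\in C}l(z)\Big]_++\sum_{l\in C}\eta(z_{i(l)})\ge0 .$$

This vanishes at satisfying binary points. If a nearest binary vector to $z$ violates $C$, then $l(z)\le\eta(z_{i(l)})$ for every $l\in C$, so $\psi_C(z)\ge1$.

Each $\psi_C$ has path norm at most $21$. Hence $H=-\frac1{42M}\sum_C\psi_C$ has path norm at most $\frac12$, and Observation 2 completes the proof. ∎

**Lemma 5.** *From a gap formula and an integer $b\ge1$, one can build an additive tree model of order $\lceil N/b\rceil$, depth at most $3(2^b-1)$ and size $O((M+N)8^b)$, in time polynomial in this size bound. It is a yes-model if the formula is satisfiable and a no-model otherwise, with $\gamma=\gamma_0$.*

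*Proof.* Split the variables into $\lceil N/b\rceil$ blocks of at most $b$ variables. Give each block one feature for each of its nonzero assignments. An input selects in each block the assignment of its first feature equal to $1$, or the zero assignment if there is none. Every assignment of the formula can be selected with at most one $1$ per block.

For each clause, a tree scans the at most three relevant blocks, each up to its first $1$. It outputs $-1/M$ if the selected assignment violates the clause, and $0$ otherwise. Each tree has at most $8^b$ leaves. Their sum has $R\le1$ and equals minus the fraction of violated clauses. ∎

**Lemma 6.** *From a family of nonempty sets and an integer $s$ between $1$ and the size of the universe, one can build in polynomial time a 2-NN model of order $2s$ with binary training points and labels $0,-1$. It is a yes-model if there is a hitting set of size at most $s$ and a no-model otherwise, with $\gamma=\frac12$.*

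*Proof.* Take a variable $u_{j,a}$ for each $j\le s$ and each element $a$. Form the clauses $\neg u_{j,a}\vee\neg u_{j,a'}$ for $a\ne a'$, and the clause $\bigvee_{j\le s,\,a\in S}u_{j,a}$ for each set $S$ in the family. This formula is satisfiable exactly when the hitting set exists. Every satisfying assignment has at most $s$ ones.

Let $N$ be the number of variables. Points have the form $(z,z')$, where $z$ has one coordinate for each of the $2N$ literals and $z'\in\{0,1\}^{2N}$. We identify $z$ with a set of literals. For a nonempty set $T$ of literals, let $e_T\in\{0,1\}^{2N}$ have ones in its first $|T|-1$ positions. The training points are:

- $p^+=(\mathbf 1,\mathbf 0)$ and $p^-=(\mathbf 0,\mathbf 0)$, with label $0$;
- $q_T^+=(\mathbf 1-\mathbf 1_T,e_T)$, with label $-1$, for each $T$ that is a clause or a complementary pair of literals;
- $q_T^-=(\mathbf 1_T,e_T)$, with label $-1$, for each complementary pair $T$.

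Write $\mathrm{dist}$ for the Hamming distance from $(z,z')$, which is the squared Euclidean distance. Then

$$\mathrm{dist}(q_T^+)-\mathrm{dist}(p^+)\le2|T\cap z|-1,\qquad\mathrm{dist}(q_T^-)-\mathrm{dist}(p^-)\le2|T\setminus z|-1,$$

with equality when $z'=\mathbf 0$.

Suppose that $z$ is the set of true literals of a satisfying assignment and $z'=\mathbf 0$. Then $p^+$ and $p^-$ are both at distance $N$, and all other points are farther. Hence $H=0$.

If $z$ is not such a set, one of the right sides equals $-1$. A point with label $-1$ is then strictly closer than $p^+$ or $p^-$. So $H\le-\frac12$ for every $z'$ and every tie-breaking rule.

Finally, flip coordinates so that the encoding of the all-false assignment becomes the origin. The encodings of satisfying assignments then have at most $2s$ ones. ∎

### A.6 Proofs of Theorems 2, 3, 4(b) and 5(b)

For $0<a\le1$ we have $\Phi(a\varepsilon)\le\sqrt a\,\Phi(\varepsilon)$. Therefore

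$$B>t/c^2\quad\Longrightarrow\quad\Phi(K/B)<c\,\Phi(K/t).\tag{5}$$

Suppose that a polynomial-time algorithm achieves $1+\Phi(K(n)/B(n))$. Given a gap model of order $t$, choose $n$ above the size bound of Lemma 2 with $B(n)>t/c^2$. Apply the lemma with $K=K(n)$, and pad the instance to size $n$ with unused features. For kNN models, these are zero in all training points. By (5), the returned value is below $\phi'$ exactly for yes-models. The test takes time $\mathrm{poly}(n)$, so it remains to choose $n$.

*The bounds under P ≠ NP.* Here $B(n)=n^\xi$. Use Lemma 4, Lemma 5 with $b=1$, or Lemma 6. In each case, an $n$ polynomial in the length of the source instance suffices. This decides 3-SAT or Hitting Set in polynomial time.

*The bounds under SH.* Start from a formula with $s$ clauses, pass to its gap formula, and put $n=2^{\lceil N^{1-\xi/2}\rceil}$. Since $(1-\xi/2)(1+\xi)>1$, we have $(\log n)^{1+\xi}/N\to\infty$.

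For networks, use Lemma 4, where $t=N$ and $B(n)=(\log n)^{1+\xi}$.

For trees, $B(n)=(\log n)^{1+\xi}/\log D$ with $D=D(n)$. Use Lemma 5 with $b=\max\{1,\lfloor\frac14\log D\rfloor\}$. The depth is at most $D$, and the size is $O((M+N)n^{3/4})=o(n)$. Since $\frac18\log D\le b\le N$, the order is $t\le16N/\log D$.

In both cases $B(n)/t\to\infty$. We thus decide 3-SAT in time $2^{O(N^{1-\xi/2})}\le O(2^{s^{1-\xi/4}})$, contrary to SH.

*The bound under FPT ≠ W[2].* Use Lemma 6, and choose $n$ with $\omega(n)>2s/c^2$. Such an $n$ is bounded by a polynomial in the input length plus a computable function of $s$. Hence Hitting Set is in FPT.

*Theorem 2(a), "only if".* Take a circuit with $q\ge2$ inputs and a parameter $s\le q$. Following Abrahamson et al. (1995), describe an input with $s$ ones by the list of their positions. This gives a circuit of polynomial size with $s\lceil\log q\rceil$ inputs. It checks that the positions are valid and distinct, and then runs the original circuit.

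Lemma 3 gives a model of order $t\le2A_0s\log q$. It suffices to choose $n\ge q$ with $\omega(n)>2A_0s/c^2$. As before, this yields an FPT algorithm, so FPT = W[P].

*Theorem 2(a), "if".* Run the algorithm of Theorem 1 with $m=s\lceil\log n\rceil$, where $s\le n$. Each candidate is computed in time $\mathrm{poly}(L)$ from a string of $O(s\log L)$ guessed bits. Consider the question whether some string with a given prefix yields a candidate of value at most a given number. With parameter $s$, this problem lies in W[P].

If FPT = W[P], it is decidable in time $g(s)\,\mathrm{poly}(L)$, where we may take $g$ increasing and time-constructible. Candidate values are rationals of polynomial length. Binary search on the value, followed by prefix search, therefore finds a best candidate. Take $s=\omega(n)$ to be the largest $s\le n$ with $g(s)\le n$, or $1$ if there is none. The total time is then polynomial. ∎

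*Proof of Theorem 3.* We hide a bump, as in Nemirovski & Yudin (1983). Let $\gamma=\frac18$, and choose an integer $t>m/c^2$. For $u\in\{0,1\}^t$, define

$$H_u(z)=\frac1t\big[\gamma t-\|z-u\|_1\big]_+-\gamma .$$

This is a yes-model with matrix $I/t$. The constant $-\gamma$ is a no-model with the same matrix. Lemma 2 turns all of these into instances with identical $X,x,y,\lambda,Q$.

Fix $z\in\mathbb R^t$ and a nearest binary vector $\hat z$. If $\|z-u\|_1\le t/8$, then $\|\hat z-u\|_1\le t/4$. By Hoeffding's inequality, this has probability at most $e^{-t/8}$ for uniformly random $u$.

Suppose that the algorithm makes fewer than $2^m$ queries, and run it on the no-instance. Consider the first $t$ coordinates of its queries and its output. With probability at least $1-2^me^{-t/8}>\frac12$, all of these points have $\ell_1$ distance more than $t/8$ from $u$.

In that event, the run on the instance for $H_u$ is identical, and its output has value at least $\phi'$. That instance has $f^*\le\phi$, so by (5) the output misses the factor $1+\Phi(K/m)$. Hence, for some $u$, the algorithm fails with probability greater than $\frac12$. ∎
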